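# Multi-Hop Reasoning without Depth: Identity Bridges Make a Wide Cosine Layer Compose Every Typed Knowledge Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The identity bridge adds examples $b\mapsto b$ to a training set of one-hop facts. It is known to produce two-hop generalization in essentially linear one-layer models with one relation per hop. We prove that one nonlinear layer suffices for any number of hops and relations. Our model sums token embeddings, applies a cosine, and reads out linearly. It is trained from random initialization by gradient flow on the squared loss, with embeddings that learn slowly relative to the readout. The knowledge graph is arbitrary, provided that each hop has its own entity type and its own relations. The loss converges to zero, and every query of at most $k$ hops is answered correctly, although no multi-hop example is seen. For fixed $k$ and $n$ training examples, width $n^{O(k)}$ suffices, and this architecture needs $n^{\Omega(k)}$ in the worst case. A weaker, early-time theorem holds for softplus and cross-entropy, with frozen relation embeddings, on homogeneous graphs with unique paths, among candidates of the right type. Perfect out-of-distribution composition therefore does not imply step-by-step inference.

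## 1 Introduction

A language model that has learned $a\to b$ and $b\to c$ often cannot answer $a\to c$ without writing down $b$ (Wang et al., 2024). Lin, Chen and Xu (2025) traced this failure to a missing link between $b$ as an output and $b$ as an input. Their remedy, the *identity bridge*, adds the examples $b\mapsto b$. They proved that it works for a linear one-layer model, the Emb–MLP, when there are two hops with one relation each.

The evidence beyond that case is discouraging. In their experiments, accuracy falls as first-hop relations are added, and the Emb–MLP does not learn three hops from one-hop facts and bridges. Venuto and Venuto (2026) observe no composition with twenty relations. It is natural to conclude that a single layer finds only a limited shortcut, and that general composition requires a deep model that passes intermediate entities between layers. Two questions arise.

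1. Can one-hop facts and identity bridges make gradient training compose when there are many relations, shared answers and many hops?
2. If a model so trained answers every multi-hop query, must it be reasoning step by step?

We answer yes to the first question and no to the second. We insert one activation function into the Emb–MLP and expand the trained logits in the strength of feature learning. For the cosine, a parity rule removes every term of low order. The first term that survives is the chain of facts and bridges leading to the correct answer, and its coefficient is positive.

Our contributions are the following.

1. With a cosine activation, squared loss, weak feature learning and sufficient width, gradient flow fits the data and answers all bridged queries on every typed knowledge graph (Theorem 1). If degrees and the number of hops are bounded and relation embeddings are frozen, the margin does not shrink as the graph grows.
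2. In the infinite-width limit, this network shows neither bridge alignment nor a direct subject-to-answer association (Corollary 1). Its price is a width exponential in the number of hops, which the architecture cannot avoid in the worst case (Theorem 2).
3. A wide softplus network with frozen relation embeddings, trained briefly on cross-entropy, ranks the correct answer first within its type on homogeneous graphs with unique paths (Theorem 3). These graphs include the high-complexity datasets of Lin et al., which no linear Emb–MLP can solve (Proposition 1).

## 2 Related Work

**Theory of identity bridges.** Lin et al. (2025) analyze a nuclear-norm program, following Huang et al. (2025). Xu, Yan and Zhang (2026) give finite-time guarantees for layer-wise training of an attention block with a linear feature layer. Both treat two hops along disjoint chains $a_i\to b_i\to c_i$. Ma et al. (2026) use bridges to reverse a single bijection. Our loss and activation differ from theirs, so Theorem 1 does not formally contain these results.

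**Architectures for multi-hop recall.** Looping improves composition in experiments that include multi-hop supervision (Kohli et al., 2026; Fu et al., 2026). Ravfogel et al. (2026) construct transformers whose subject embeddings store all $k$-hop answers, and they prove capacity lower bounds. We show that training on one-hop data can carry out such a precomputation. Marchetti et al. (2026) study two-layer networks trained on full sequences of group elements, where exponential width also appears.

**Feature learning.** Lippl and Stachenfeld (2024) prove limits on composition in kernel models and observe that feature learning can overcome them. Expansions around lazy training (Chizat et al., 2019) are well established (Huang and Yau, 2020; Bordelon and Pehlevan, 2022). Binding symbols by adding phases goes back to holographic representations (Plate, 1995) and is used for relations in RotatE (Sun et al., 2019). Our parity rule is modeled on the high-temperature expansion of the Ising model.

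## 3 Preliminaries

### 3.1 Multi-Hop Reasoning Task Setup

A *typed knowledge graph* consists of disjoint finite entity sets $\mathcal E_0,\dots,\mathcal E_K$, disjoint finite relation sets $\mathcal R_1,\dots,\mathcal R_K$, and arbitrary partial maps
$$g_\ell:\mathcal E_{\ell-1}\times\mathcal R_\ell\to\mathcal E_\ell .$$
The training set $D$ contains all facts $(e,r)\mapsto g_\ell(e,r)$ and the identity examples $(e)\mapsto e$ for $e$ in some set $B$ of entities. We identify an example with its input $x$, write $y(x)$ for its label, and assume $n=|D|\ge2$.

A *$j$-hop query* is a sequence $X=(e_0,r_1,\dots,r_j)$, with $e_0\in\mathcal E_\ell$ and $r_i\in\mathcal R_{\ell+i}$, for which every $e_i=g_{\ell+i}(e_{i-1},r_i)$ is defined. Its answer is $e_j$. The query is *bridged* if $e_1,\dots,e_{j-1}\in B$. Its *chain* then consists of its $j$ facts and these $j-1$ identity examples. If $B$ contains all intermediate entities, every query is bridged.

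The *training graph* $\mathcal G$ has two vertices $\mathrm{in}(e)$ and $\mathrm{out}(e)$ for each entity. An example $x$ with input entity $e$ is an edge between $\mathrm{in}(e)$ and $\mathrm{out}(y(x))$. It is colored by its relation, or by "identity".

**Data complexity.** Up to indexing, the dataset of complexity $C$ in Lin et al. is
$$(a_i,r_{1,j})\mapsto b_{i,j},\qquad (b_{i,j})\mapsto b_{i,j},\qquad (b_{i,j},r_2)\mapsto c_{i+j},$$
for $i\in\mathbb Z_N$ and $1\le j\le C$. We call it the *cyclic dataset*.

### 3.2 Model Architecture

**Definition 1 (Nonlinear Emb–MLP).** A network of width $m$ has an embedding coordinate $w_{i,\tau}\in\mathbb R$ for each neuron $i$ and token $\tau$. It also has readout vectors $v_i$, whose coordinates are indexed by the entities. Its logits are
$$f(X)=\frac1m\sum_{i=1}^m v_i\,\sigma\Big(\sum_{\tau\in X}w_{i,\tau}\Big).$$

The inner sum plays the role of uniform attention, and $\sigma(\theta)=\theta$ gives the original Emb–MLP. The margin is $q(X,y)=f(X)_y-\max_{y'\ne y}f(X)_{y'}$.

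The set $\mathcal T$ of trainable tokens is either all tokens or all entities. In the second case we say that relations are *frozen*. Given a loss $L$, training starts from $v_i=0$ and independent random embeddings, and follows
$$\dot v_i=-m\nabla_{v_i}L,\qquad \dot w_{i,\tau}=-\eta\,m\,\partial L/\partial w_{i,\tau}\quad(\tau\in\mathcal T).\tag{1}$$
The ratio $\eta$ of the two learning rates measures the strength of feature learning. At $\eta=0$ the network is a random-feature model.

If relations are frozen, let $\Delta$ be the larger of $2$ and the maximum degree of $\mathcal G$. If they are trained, let $\Delta=n$. In both cases, each trainable token and each label occurs in at most $\Delta$ examples.

## 4 Main Results

We first show that the linear model fails above complexity one. We then state the main theorem and discuss its mechanism and cost.

### 4.1 Motivation: the need for a nonlinearity

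**Proposition 1.** *On the cyclic dataset with $2\le C\le N$, no linear Emb–MLP has positive margin on all two-hop queries. If its logit matrix is invariant under the shift $i\mapsto i+1$, it has positive margin on at most a fraction $1/C$ of them.*

*Proof.* Write the logits as $f(X)_y=\sum_{\tau\in X}W(\tau,y)$, and put $d_i=W(r_{1,2},c_i)-W(r_{1,1},c_i)$. The query $(a_i,r_{1,1},r_2)$ must prefer $c_{i+1}$ to $c_{i+2}$, and $(a_i,r_{1,2},r_2)$ must prefer the reverse. Hence $d_{i+2}>d_{i+1}$ for all $i\in\mathbb Z_N$, which is impossible.

Under shift invariance, $W(r_{1,j},c_i)$ does not depend on $i$. The $C$ queries with a given subject then rank the $c_i$ identically, although their answers are distinct. ∎

The program studied by Lin et al. is convex and shift invariant, so it has an invariant optimum. The bound $1/C$ is consistent with the decline that they observe.

### 4.2 Theory: one cosine layer composes every typed graph

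In the rest of Section 4, we take $\sigma(\theta)=\sqrt2\cos\theta$, initial embeddings uniform on $[0,2\pi]$, and
$$L=\tfrac12\sum_{x\in D}\|f(x)-\mathbf 1_{y(x)}\|_2^2,$$
where $\mathbf 1_y$ is a one-hot vector. Let $\chi(X,y)=1$ if $X$ is bridged and has answer $y$, and let $\chi(X,y)=0$ otherwise.

**Theorem 1 (Composition from one-hop supervision).** *There are an absolute constant $A$ and, for each $k\ge1$, constants $\gamma_k,A_k>0$ with the following property. Take any typed knowledge graph, any $B$, and any $\delta\in(0,1)$. Suppose that*
$$0<\eta\le\gamma_k\Delta^{-12},\qquad m\ge (n/\eta^k)^A\log(2/\delta).$$
*With probability at least $1-\delta$, the flow (1) satisfies all of the following.*

*(a) The parameters converge, and $L(t)\le n\Delta^2e^{-t}$.*

*(b) For every query $X$ with $j\le k$ hops, every entity $y$, and every $t\in[0,\infty]$,*
$$\Big|\eta^{1-j}f_t(X)_y-\kappa_j(1-e^{-t})^{2j-1}\chi(X,y)\Big|\le A_k\Delta^{12}\eta .$$
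*Here $\kappa_j\ge 2^{1-j}/(2j-1)!$ depends only on $j$ and on whether relations are frozen.*

*(c) For every $t\in[1,\infty]$, every bridged query with $j\le k$ hops has margin $q(X,e_j)\ge\gamma_k\eta^{j-1}>0$.*

The margin is taken over the whole entity vocabulary. The graph may have hubs, missing facts, and many paths between the same pair of entities.

Fix $k$ and take the largest admissible $\eta$. Width $n^{O(k)}$ then suffices on every graph, with all parameters trained. If relations are frozen and degrees are bounded, then $\eta$ and the margin bound are independent of $n$. The required width is then $O(n^A)$, with an exponent that does not depend on $k$.

**Proof sketch.** Give each example $x$ the target $z_x\mathbf 1_{y(x)}$, where $z_x$ is a complex variable. The infinite-width logits are holomorphic in $z$, uniformly in time. Adding $\pi$ to a token's phase negates the activation on exactly the inputs that contain the token. A monomial can therefore occur in $f(X)_y$ only if its examples sum, modulo two, to the tokens of $X$ and the label $y$.

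Such a set has at least $2j-1$ examples, and the only one of that size is the chain. A Fourier calculation shows that its coefficient is positive. We then bound the higher terms and pass to finite width. Appendix B.2 gives the full proof.

### 4.3 Mechanism: composition takes place during training

The forward pass has no stage at which an intermediate entity is computed and then reused. The hops are joined by the gradient updates. A fact couples the embedding of its subject to the readout of its object. An identity example couples that readout to the object's own embedding. The relation phases record which facts were used.

Lin et al. use two diagnostics. One is alignment of the hidden states of $(a,r_1)$ and $b$, which indicates stepwise reasoning. The other is the response to the incomplete prompt $(a,r_2)$, which indicates a shortcut. Our network triggers neither.

**Corollary 1.** *Take $\eta$ as in Theorem 1. In the infinite-width limit, the following hold at all times.*

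1. *The hidden vectors of training inputs $x,x'$ have inner product, averaged over neurons, equal to $\mathbb 1[x=x']+O(\Delta^3\eta)$.*
2. *All logits vanish on a prompt $(a,r)$ with $a\in\mathcal E_0$ and $r\in\mathcal R_2$.*
3. *All logits vanish on a query of at most $k$ hops if one of its intermediate types has no identity examples.*

Part 3 shows that the bridge remains necessary. By Theorem 1(b), it acts one entity at a time: the leading term is present exactly when the query's own intermediate entities are bridged. This is consistent with the masking experiment of Lin et al., in which accuracy follows the fraction of bridges retained.

### 4.4 Cost: width exponential in the number of hops

**Theorem 2 (Width lower bound).** *Let $k$ be even and let $R\ge2$ be a power of two. There is a typed knowledge graph with $R$ relations per hop and $n\le k(R+1)^2$, including all bridges, with the following property. Every cosine network with positive margin on all its $k$-hop queries has width $m\ge R^{k/4}/2$, however it is trained.*

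For fixed even $k$, this is $\Omega(n^{k/8})$. The worst-case width in Theorem 1 is therefore optimal up to the constant in the exponent.

**Proof sketch.** The graph computes the inner product modulo two of the relations in odd and even positions. Each cosine neuron has rank at most two across this split, so Forster's sign-rank bound applies. See Appendix B.3.

## 5 Another direction: convex activations and cross-entropy

Without periodicity there is no parity rule, and chains with the wrong relations also contribute. Convexity ensures that the correct chain contributes the most.

**Theorem 3 (Early-time composition).** *Let $K=k\ge2$ and $B=\mathcal E_1\cup\dots\cup\mathcal E_{k-1}$, with at least $2k$ entities in total. Assume the following.*

- *(Homogeneity.) The balls of radius $2k-1$ in $\mathcal G$ around the vertices $\mathrm{out}(c)$, $c\in\mathcal E_k$, are isomorphic as rooted edge-colored graphs.*
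- *(Unique paths.) Distinct $k$-hop queries with the same subject have distinct answers.*
- *The activation is smooth, each derivative of positive order is bounded, and $\sigma',\sigma''>0$.*

*Run (1) on the cross-entropy over all entities, with standard Gaussian embeddings, frozen relations and $\eta=1$. There is $t_0>0$, depending on the graph and $\sigma$, such that the following holds for each fixed $t\in(0,t_0]$. With probability tending to one as $m\to\infty$, every $k$-hop query gives its answer a strictly larger logit than every other entity of $\mathcal E_k$.*

Softplus is admissible. The graph conditions hold for the cyclic dataset at every complexity $2\le C\le N$. They also hold whenever all relations are bijections and $\mathcal G$ has girth at least $4k$.

**Proof sketch.** Each time derivative of a logit at $t=0$ is a linear combination of pattern counts in $\mathcal G$. By homogeneity, the first patterns that distinguish two candidates are chains from the subject. A rearrangement inequality shows that a chain gains weight whenever one of its relations is replaced by the queried one. See Appendix B.4.

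## 6 Discussion

**Conclusion.** One-hop facts and identity bridges are enough supervision for composition on any typed knowledge graph, and one wide cosine layer can exploit them. High accuracy with many relations and hops thus does not separate stepwise reasoning from precomputation. In our model, the two differ in how size must grow with the number of hops.

**Limitations.** Theorem 1 uses a periodic activation, squared loss and weak feature learning. Its margins decay exponentially in the number of hops, and its constants are not optimized. Theorem 3 uses a standard activation and loss, but it covers only early training and ranks only candidates of the right type. Types are needed because a sum of embeddings cannot see the order of relations. We make no claim about deep transformers at practical widths, and our results do not contradict the negative experiments cited above.

## A Notations and Definitions

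The symbol $\lesssim$ hides an absolute constant, and $O_k$ hides a constant that depends only on $k$. We write $\odot$ for the entrywise product and $|\cdot|_\infty$ for the maximum norm of a vector. Transposes involve no complex conjugation.

For a matrix $M$, let $\|M\|$ be the larger of its maximum absolute row sum and its maximum absolute column sum. This norm is submultiplicative, invariant under transposition, and monotone in the absolute values of the entries. For a continuous matrix path $\rho$, put
$$\|\rho\|_*=\sup_{t\ge0}e^{t/2}\|\rho(t)\| .$$

In B.1 and B.2, $\omega$ is the vector of initial phases of one neuron, and $\mathbb E$ averages over it. For a smooth vector function $h(\omega)$, let $\partial h$ be the matrix with entries $\sup_\omega|\partial h_a/\partial\omega_\tau|$, where $\tau\in\mathcal T$.

## B Theoretical Details

### B.1 Auxiliary Results

**Covariance bound.** If $h$ or $h'$ has mean zero conditionally on the frozen phases, then
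$$\|\mathbb E[h\,h'^{\top}]\|\lesssim\|\partial h\|\,\|\partial h'\|.\tag{2}$$
To prove this standard bound, condition on the frozen phases and reveal the others one at a time. The martingale increment of $h_a$ at $\tau$ has modulus at most $2\pi(\partial h)_{a\tau}$. Orthogonality of increments gives $|\mathbb E[h_ah'_b]|\le4\pi^2\sum_\tau(\partial h)_{a\tau}(\partial h')_{b\tau}$, which implies (2).

**Sign-rank bound (Forster, 2002).** Let $H$ be an $M\times M$ matrix with entries $\pm1$. Every real matrix whose entries are nonzero and have the signs of $H$ has rank at least $M/\|H\|_{\mathrm{op}}$.

### B.2 Proof for Theorem 1

An output coordinate that is never a label stays zero under (1). We discard these coordinates, which leaves at most $n$ outputs.

Multiplying $v$, $f$ and the targets by $\sqrt\eta$ turns (1) into the same flow with $\eta=1$ and targets $\sqrt\eta\,\mathbf 1_{y(x)}$. More generally, we allow targets $z_x\mathbf 1_{y(x)}$ with $z\in\mathbb C^D$. They form the rows of a matrix $Z$ with $\|Z\|\le\Delta|z|_\infty$.

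Let $J_{x\tau}=\mathbb 1[\tau\in x]$ for $x\in D$ and $\tau\in\mathcal T$, so that $\|J\|\le\Delta$. For one neuron, put $\theta_X=\sum_{\tau\in X}w_\tau$ and $\theta=(\theta_x)_{x\in D}$. Given a path $\rho$ of residual matrices, its trainable coordinates follow
$$\dot v=\rho^\top\sigma(\theta),\qquad \dot w=J^\top\big(\sigma'(\theta)\odot\rho v\big),\qquad v(0)=0,\quad w(0)=\omega.\tag{3}$$
Define $F_t[\rho](X)=\mathbb E[v\,\sigma(\theta_X)]$, and let $\hat F$ be the corresponding average over the $m$ sampled neurons. Without an argument $X$, these symbols denote the matrices with rows $x\in D$. The residual of the finite network solves $\hat\rho=Z-\hat F[\hat\rho]$. Its infinite-width counterpart is
$$\rho=Z-F[\rho].\tag{4}$$

Fix $\zeta=\gamma/(k\Delta^2)$, where $\gamma$ is a sufficiently small absolute constant. Every input $X$ below has at most $k+1$ tokens.

**Lemma 1 (Uniform estimates).** *Let $\rho$ be a complex path with $b=\|\rho\|_*\le4\zeta$. Then (3) has a global solution, with $|v|_\infty\lesssim b$ and $|w-\omega|_\infty\lesssim\Delta b^2$. Moreover,*
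$$\frac{d}{dt}F[\rho]=\rho+\mathcal N[\rho],\qquad\|\mathcal N[\rho](t)\|\lesssim\Delta^4b^2\|\rho(t)\|.$$

*Proof.* On the strip $|\mathrm{Im}\,\theta|\le1$, the functions $\sigma,\sigma',\sigma''$ are bounded by $3$. While every $\theta_x$ stays in this strip, integrating (3) gives the bounds on $v$ and $w$. These bounds move each $\theta_X$ by $O(k\Delta b^2)<1$. The strip is therefore never left.

We have $\dot\theta=JJ^\top(\sigma'(\theta)\odot\rho v)$, so $|\dot\theta|_\infty\lesssim\Delta b\|\rho(t)\|$. Let $H$ be the supremum of $\|\partial\theta\|$ over a finite time interval. Differentiating (3) in $\omega$ gives, on that interval,
$$\|\partial v\|\lesssim bH,\qquad\|\partial\dot\theta\|\lesssim\Delta^2bH\|\rho(t)\|.$$
Write $\theta^0=\theta(0)$. Since $\partial\theta^0=J$, we get $H\le\Delta+O(\Delta^2b^2H)$, and hence $H\le2\Delta$. It follows that, at all times,
$$\|\partial v\|\lesssim\Delta b,\qquad\|\partial(\theta-\theta^0)\|\lesssim\Delta^3b^2.$$
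Put $u=\sigma(\theta)-\sigma(\theta^0)$ and $h=\sigma'(\theta)\odot\dot\theta$. The chain rule gives
$$\|\partial\sigma(\theta)\|\lesssim\Delta,\qquad\|\partial u\|\lesssim\Delta^3b^2,\qquad\|\partial h\|\lesssim\Delta^3b\|\rho(t)\|.$$

For distinct training inputs, some token belongs to exactly one of them. Averaging over its phase shows that $\mathbb E[\sigma(\theta^0)\sigma(\theta^0)^\top]=I$. Differentiating $F=\mathbb E[\sigma(\theta)v^\top]$ therefore yields
$$\mathcal N[\rho]=\mathbb E[u\,\sigma(\theta)^\top]\rho+\mathbb E[\sigma(\theta^0)u^\top]\rho+\mathbb E[h\,v^\top].$$
Each input contains exactly one entity. Adding $\pi$ to all entity phases thus negates $\sigma(\theta)$, $\sigma(\theta^0)$ and $v$, so these vectors have conditional mean zero. Apply (2) to each of the three terms. ∎

**Lemma 2 (Convergence and holomorphy).** *If $\|Z\|\le\zeta$, then (4) has a unique solution in the ball $\mathcal B=\{\|\rho\|_*\le2\zeta\}$, and $\|\rho(t)\|\le e^{-t/2}\|Z\|$. For each $t\in[0,\infty]$, the resulting logit $F_t(X)_y$ is holomorphic in $z$ and bounded by $1$ on $|z|_\infty<\zeta/\Delta$.*

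*Proof.* Equation (4) says that $\rho(0)=Z$ and $\dot\rho=-\rho-\mathcal N[\rho]$. Equivalently, $\rho$ is a fixed point of
$$\Psi[\rho](t)=e^{-t}Z-\int_0^te^{-(t-s)}\mathcal N[\rho](s)\,ds .$$
The integral operator has norm at most $2$ for $\|\cdot\|_*$.

By Lemma 1, $\|\mathcal N[\rho]\|_*\lesssim\gamma^2\zeta$ on the ball of radius $4\zeta$. The map $\mathcal N$ is holomorphic along complex lines, because the solution of (3) is. Cauchy's estimate makes it $O(\gamma^2)$-Lipschitz on $\mathcal B$. For small $\gamma$, the map $\Psi$ is therefore a $\frac12$-contraction of $\mathcal B$ into itself.

The decay follows from Grönwall's inequality and $\|\mathcal N[\rho](t)\|\le\frac14\|\rho(t)\|$. The iterates of $\Psi$ starting from $0$ are holomorphic in $z$ and converge uniformly, so the solution is holomorphic. Finally, $|F_t(X)_y|\lesssim\zeta$, and $F_t$ converges uniformly in $z$ as $t\to\infty$. ∎

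Expand $F_t(X)_y=\sum_\alpha F_\alpha z^\alpha$. We say that $S\subseteq D$ *derives* $(X,y)$ if both of the following hold:

- The tokens that occur in an odd number of inputs of $S$ are exactly those of $X$.
- The only label that occurs an odd number of times in $S$ is $y$.

**Lemma 3 (Parity rule).** *$F_\alpha=0$ unless $S_\alpha=\{x:\alpha_x\text{ is odd}\}$ derives $(X,y)$.*

*Proof.* Fix an input token $\tau$. Add $\pi$ to $\omega_\tau$, and negate the rows $x\ni\tau$ of $\rho$ and $Z$. This preserves (3), (4) and the law of $\omega$ modulo $2\pi$. By uniqueness, negating $z_x$ for all $x\ni\tau$ multiplies $F_t(X)_y$ by $(-1)^{\mathbb 1[\tau\in X]}$.

Now fix a label $y'$. Negating $v_{y'}$ and column $y'$ of $\rho$ and $Z$ also preserves (3) and (4). So negating $z_x$ for all $x$ with label $y'$ multiplies $F_t(X)_y$ by $(-1)^{\mathbb 1[y=y']}$. Comparing coefficients proves the lemma. ∎

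Arrange the vertex classes of $\mathcal G$ in the order
$$\mathrm{out}(\mathcal E_0),\ \mathrm{in}(\mathcal E_0),\ \mathrm{out}(\mathcal E_1),\ \mathrm{in}(\mathcal E_1),\ \dots$$
Edges join only consecutive classes. The edges between two consecutive classes form a *level*. A level consists either of the identity examples of one type or of the facts of one relation set.

**Lemma 4 (Shortest derivations).** *Let $S$ derive $(X,y)$, where $X$ is a $j$-hop query with $e_0\in\mathcal E_\ell$.*

1. *We have $y\in\mathcal E_{\ell+j}$. The set $S$ has an odd number of edges in each of the $2j-1$ levels between $\mathrm{in}(e_0)$ and $\mathrm{out}(y)$, and an even number in every other level.*
2. *$S$ contains a path from $\mathrm{in}(e_0)$ to $\mathrm{out}(y)$. In a level where $S$ has a single edge, the step of this path is determined by $X$ and its starting vertex.*
3. *$|S|\ge2j-1$. Equality holds only if $\chi(X,y)=1$ and $S$ is the chain of $X$.*

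*Proof.* The vertices of odd degree in $S$ are $\mathrm{in}(e_0)$ and $\mathrm{out}(y)$, so $S$ contains a path between them. Each level is an edge cut. Hence $S$ meets a level an odd number of times exactly when that level separates these two vertices.

The parities of the relation tokens show that the fact levels met an odd number of times are $\ell+1,\dots,\ell+j$. This proves part 1.

The path crosses a single-edge level once, in the forward direction. If the edge is a fact, parity forces it to carry the relation of $X$ for that level. An example is determined by its input, so part 2 follows.

By part 1, $|S|\ge 2j-1$. In the case of equality, every step is forced and the path is the chain. ∎

**Lemma 5 (Positive leading term).** *Let $X$ be a bridged $j$-hop query with chain $\Pi$ and answer $y$. The coefficient of $\prod_{x\in\Pi}z_x$ in $F_t(X)_y$ is $\kappa_j(1-e^{-t})^{2j-1}$, with $\kappa_j$ as in Theorem 1.*

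*Proof.* Set $z_x=0$ outside $\Pi$, and compute with power series modulo all $z_x^2$.

We first determine the residual. Suppose that $S\subseteq\Pi$ derives $(x,y')$ for a training input $x$. The cut argument of Lemma 4 shows that $S$ meets exactly one level an odd number of times, whether $x$ is a fact or an identity input. Since $\Pi$ has at most one edge per level, we get $S=\{x\}$ and $y'=y(x)$.

By Lemma 3, only linear terms of $\rho$ therefore remain. The map $\mathcal N$ vanishes to third order by Lemma 1, so $\rho(t)\equiv e^{-t}Z$.

In the time variable $s=1-e^{-t}$, equation (3) is now the flow of $\sum_{x\in\Pi}z_x\mathcal D_x$, where
$$\mathcal D_x=\sigma(\theta_x)\,\partial_{v_{y(x)}}+v_{y(x)}\,\sigma'(\theta_x)\sum_{\tau\in x\cap\mathcal T}\partial_{w_\tau}.\tag{5}$$
The desired coefficient is thus $\kappa_js^{2j-1}$, with
$$\kappa_j=\frac1{(2j-1)!}\sum\mathbb E\Big[\mathcal D_{x_{2j-1}}\cdots\mathcal D_{x_1}\big(v_y\sigma(\theta_X)\big)\Big|_{v=0,\,w=\omega}\Big].$$
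The sum runs over all orderings of $\Pi$. Chains of equal length agree up to renaming tokens, so $\kappa_j$ does not depend on the graph.

Expand the operators, and substitute $\sigma(\theta)=2^{-1/2}\sum_\pm e^{\pm i\theta}$. Each term assigns a sign to each of the $2j$ inputs in $\Pi\cup\{X\}$. Every token involved belongs to exactly two of these inputs. A term survives averaging only if those two inputs have opposite signs. This leaves two assignments: $X$ and the identity examples take one sign, and the facts take the other.

Consider a use of the second summand of (5), with token $\tau$, in a surviving term. It gives zero if the other input containing $\tau$ has not yet contributed its factor. Otherwise it gives $\pm i$ from $\sigma'(\theta_x)$ and $\mp i$ from $\partial_{w_\tau}$, and their product is $1$. Derivatives in $v$ give nonnegative integers. Every term is therefore nonnegative.

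Finally, take the ordering that runs backward along the chain. Use the first summand for facts and the second for identity examples. The two sign assignments contribute $2\cdot2^{-j}$ in total, which gives the lower bound on $\kappa_j$. ∎

**Lemma 6 (Higher terms).** *Let $X$ have $j\le k$ hops, let $y$ be any output, and put $P_d=\sum_{|\alpha|=d}F_\alpha$. Then $P_d=0$ if $d$ is even or $d<2j-1$. For every $p\ge1$, uniformly in $t$,*
$$|P_{2j-1+2p}|\le\big(O_k(\Delta^{12})\big)^p .$$

*Proof.* The vanishing follows from Lemmas 3 and 4. Cauchy's estimate along $z=\lambda(1,\dots,1)$ gives $|P_d|\le(\Delta/\zeta)^d=(k\Delta^3/\gamma)^d$. If $p\ge k$, then $2j-1+2p\le4p$, and the claim follows.

Now let $p<k$. Suppose that $|\alpha|=2j-1+2p$ and $F_\alpha\ne0$. Let $T$ be the support of $\alpha$, so that $|T|\le4k$. To study $F_\alpha$, we may set $z_x=0$ outside $T$.

*Step 1: $|F_\alpha|=O_k(1)$.* By Lemma 3, an example has zero residual if it contains an input token that does not occur in $T$. Delete all such examples. By uniqueness, this does not change the solution near $z=0$. At most $|T|(|T|+1)$ examples remain. Lemma 2 applies to them with $\Delta=O_k(1)$, and Cauchy's estimate gives the bound.

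*Step 2: if relations are frozen, then $T$ is connected in $\mathcal G$.* Let $U$ be the vertex set of the component of $\mathrm{in}(e_0)$ in $T$. It contains $\mathrm{out}(y)$ by Lemma 4. Apply the symmetries of Lemma 3 at all vertices of $U$. Together they fix $z$. Hence $\rho_{xy'}=0$ whenever exactly one of $\mathrm{out}(y')$ and the input vertex of $x$ lies in $U$.

The coordinates of $(v,w)$ indexed by $U$ are thus driven only by the block of $\rho$ inside $U$. This block, extended by zero, solves (4) for the targets restricted to $U$. Indeed, it leaves the readouts outside $U$ at zero, and an input entity outside $U$ keeps an independent uniform phase. So $F_t(X)_y$ does not depend on $z_x$ for edges outside $U$. Since $F_\alpha\ne0$, the set $T$ has no such edge.

*Step 3: counting.* By Lemma 4(1), the levels in which $S_\alpha$ has two or more edges contain at most $3p$ of its edges in total. The path in Lemma 4(2) therefore has at most $4k$ steps, of which at most $3p$ are not forced. There are $O_k(\Delta^{3p})$ such paths.

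The support $T$ has at most $2p$ further edges. If relations are trained, each has at most $n=\Delta$ possibilities. If relations are frozen, Step 2 lets us attach these edges one at a time, with $O_k(\Delta)$ possibilities each. Given $T$, there are $O_k(1)$ choices of $\alpha$.

Thus $O_k(\Delta^{5p})$ coefficients are nonzero, and Step 1 finishes the proof. ∎

**Lemma 7 (Finite width).** *Let $Z$ be real with $\|Z\|\le\zeta$, and let $0<\varepsilon\le\gamma n^{-2}$. Suppose that $m\ge(kn/\varepsilon)^{A'}\log(2/\delta)$ for a large absolute constant $A'$. With probability at least $1-\delta$,*
$$\|\hat\rho(t)\|\le e^{-t/2}\|Z\|,\qquad\big|\hat F_t[\hat\rho](X)-F_t[\rho](X)\big|_\infty\lesssim n^2\varepsilon$$
*for all $t$ and all queries $X$ with at most $k$ hops.*

*Proof.* *Step 1: stability.* Drive one neuron by two real paths in $\mathcal B$ at distance $d=\int_0^\infty\|\rho-\rho'\|\,dt$. Let $d_v$ and $d_w$ be the suprema over time of $|v-v'|_\infty$ and $|w-w'|_\infty$. Equation (3) gives
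$$d_v\lesssim d+\zeta d_w,\qquad d_w\lesssim\Delta(\zeta d+\zeta d_v+\zeta^2d_w).$$
Hence $d_v\lesssim d$ and $d_w\lesssim d/k$. Consider the observables
$$\sigma(\theta_x)\sigma(\theta_{x'}),\qquad\sigma'(\theta_x)\sigma'(\theta_{x'})v_yv_{y'},\qquad v_y\sigma(\theta_X).$$
There are $n^{O(k)}$ of them. Each is bounded by $2$, is $O(1)$-Lipschitz in the distance $d$, and has time derivative $O(e^{-t/2})$.

*Step 2: uniform concentration.* Let $\mathcal P$ be the set of real paths in $\mathcal B$ whose entries are $1$-Lipschitz in time. Truncate at time $O(\log(1/\varepsilon))$, and discretize time and the at most $n^2$ entries. This gives an $\varepsilon$-net of $\mathcal P$ for $d$ with at most $\exp((n/\varepsilon)^{O(1)})$ elements.

For a fixed driving path, the neurons are independent. Apply Hoeffding's inequality with a union bound over the net, the time grid and the observables. By Step 1, with probability at least $1-\delta$, every empirical mean is within $O(\varepsilon)$ of its expectation, for all paths in $\mathcal P$ and all times. We work on this event.

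*Step 3: continuation.* Consider an interval $[0,t_1]$ on which $\|\hat\rho(t)\|\le2\zeta e^{-t/2}$. On it, the entries of $d\hat F/dt$ are $O(\zeta)$. Continuing $\hat\rho$ after $t_1$ by $e^{-(t-t_1)}\hat\rho(t_1)$ therefore gives a path in $\mathcal P$.

The $(x,y)$ entry of $d\hat F/dt$ is the empirical mean of
$$\sum_{x'}\sigma(\theta_x)\sigma(\theta_{x'})\hat\rho_{x'y}+\sum_{x',y'}(JJ^\top)_{xx'}\,\sigma'(\theta_x)\sigma'(\theta_{x'})\,v_yv_{y'}\,\hat\rho_{x'y'} .$$
Step 2 then gives, on $[0,t_1]$,
$$\Big\|\frac{d\hat\rho}{dt}+\hat\rho+\mathcal N[\hat\rho]\Big\|\lesssim n^2\varepsilon\,\|\hat\rho(t)\|.\tag{6}$$
For small $\gamma$, Grönwall's inequality gives $\|\hat\rho(t)\|\le e^{-t/2}\|Z\|$. This strictly improves the assumed bound, so both it and (6) hold for all times.

By (6), $\|\hat\rho-\Psi[\hat\rho]\|_*\lesssim n^2\varepsilon$. Since $\Psi$ is a $\frac12$-contraction, $\|\hat\rho-\rho\|_*\lesssim n^2\varepsilon$. Steps 1 and 2, applied to $v_y\sigma(\theta_X)$, complete the proof. ∎

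*Proof of Theorem 1.* Take $z_x=\sqrt\eta$ for all $x$. If $\gamma_k$ is small, then $\|Z\|\le\Delta\sqrt\eta\le\zeta/2$. Apply Lemma 7 with $\varepsilon=\eta^{k+1}/n^2$. Its hypotheses follow from ours when $A$ is large and $\gamma_k$ is small.

The residual is integrable, so the parameters converge. Each of its $n$ rows has Euclidean norm at most $\Delta\sqrt\eta\,e^{-t/2}$. Undoing the scaling gives (a).

By Lemmas 6 and 7,
$$f_t(X)_y=\eta^{-1/2}F_t(X)_y+O(\eta^{k})=\eta^{j-1}\sum_{p\ge0}P_{2j-1+2p}\,\eta^p+O(\eta^k).$$
Lemmas 3–5 give $P_{2j-1}=\kappa_j(1-e^{-t})^{2j-1}\chi(X,y)$. By Lemma 6, the terms with $p\ge1$ sum to $O_k(\Delta^{12}\eta)$. This proves (b).

For $t\ge1$, the margin of a bridged query is at least
$$\eta^{j-1}\big(\kappa_j(1-e^{-1})^{2j-1}-2A_k\gamma_k\big).$$
Decreasing $\gamma_k$ gives (c). ∎

*Proof of Corollary 1.* The hidden vectors are orthonormal at initialization. By Lemmas 1 and 2, each phase moves by $O(\Delta\|Z\|^2)=O(\Delta^3\eta)$. This proves part 1.

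A set deriving $((a,r),y)$ would meet the second fact level an odd number of times and the first an even number of times. The second level would then separate $\mathrm{in}(a)$ from $\mathrm{out}(y)$ while the first did not, which is impossible. Part 2 follows from Lemma 3.

In part 3, Lemma 4(1) would require an odd number of edges in an empty level, so Lemma 3 applies again. ∎

### B.3 Proof for Theorem 2

Let $R=2^s$, and identify each relation set with $\mathbb F_2^s$. The entities of an even type are bits $\beta$. Those of an odd type are pairs $(\beta,u)\in\mathbb F_2\times\mathbb F_2^s$.

At an odd hop, relation $u$ sends $\beta$ to $(\beta,u)$. At an even hop, relation $u'$ sends $(\beta,u)$ to $\beta+\langle u,u'\rangle$. Each pair of hops contributes $2R+2R^2$ facts and at most $2R+2$ identity examples. Hence $n\le k(R+1)^2$.

Start from the subject $0$. Concatenate the relations in odd positions into a vector $\mathbf u$, and those in even positions into $\mathbf u'$. The answer is $\langle\mathbf u,\mathbf u'\rangle$.

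If all margins are positive, the matrix of differences $f(X)_0-f(X)_1$, indexed by $(\mathbf u,\mathbf u')$, has signs $(-1)^{\langle\mathbf u,\mathbf u'\rangle}$. These signs form a Hadamard matrix of order $R^{k/2}$, whose operator norm is $R^{k/4}$. By Forster's bound, the matrix of differences has rank at least $R^{k/4}$. The addition formula for the cosine shows that each neuron contributes rank at most two. Therefore $2m\ge R^{k/4}$. ∎

### B.4 Proof for Theorem 3

Fix a query $X=(a,r_1,\dots,r_k)$ and a candidate $y\in\mathcal E_k$.

**Step 1: Taylor expansion.** The flow is generated by $\sum_{x\in D}\mathcal A_x$, where
$$\mathcal A_x=\sum_{i=1}^m\Big(\sigma(\theta_{i,x})\,\rho_x^\top\nabla_{v_i}+(\rho_x^\top v_i)\,\sigma'(\theta_{i,x})\,\partial_{w_{i,e(x)}}\Big).$$
Here $e(x)$ is the input entity of $x$, and $\rho_x=\mathbf 1_{y(x)}-\mathrm{softmax}(f(x))$.

By induction, $\mathcal A_{x_p}\cdots\mathcal A_{x_1}f(X)_y$ is a polynomial, independent of $m$, in two kinds of quantities. These are values and derivatives of the softmax, which are bounded, and neuron averages of functions of polynomial growth. By the law of large numbers, its value at $t=0$ converges in probability to a number $\Phi(X,y;x_1,\dots,x_p)$.

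The residuals are bounded, so each neuron's vector field has linear growth. On $[0,1]$, the norm of a neuron is therefore at most a constant times one plus its initial norm. It follows that the $2k$-th time derivative of $f_t(X)_y$ is bounded on $[0,1]$ by a constant, with probability tending to one. Put
$$G_p(y)=\sum_{x_1,\dots,x_p\in D}\Phi(X,y;x_1,\dots,x_p).$$
There are finitely many queries. By Taylor's theorem, it suffices to prove two claims: $G_p$ is constant on $\mathcal E_k$ for $p<2k-1$, and $G_{2k-1}$ has its unique maximum on $\mathcal E_k$ at the answer.

**Step 2: pattern counts.** The number $\Phi$ is defined for arbitrary triples of input entity, color and label, whether or not they belong to $D$. Fix the colors of $x_1,\dots,x_p$, where $p\le2k-1$. There remain $p+1$ input slots, including $a$, and $p+1$ output slots, including $y$.

The value of $\Phi$ is invariant under separate permutations of input and output entities. It thus depends only on which input slots are equal and which output slots are equal. All such equality patterns can be realized, since there are at least $2k$ entities. Möbius inversion, as used for homomorphism counts (Lovász, 2012), gives
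$$\Phi=\sum_\pi\varphi(\pi)\,\mathbb 1[\text{the slots in each block of }\pi\text{ are equal}].$$
Here $\pi$ consists of a partition of the input slots and a partition of the output slots.

View $\pi$ as a colored graph whose vertices are its blocks and whose edges are $x_1,\dots,x_p$. Summing its indicator over examples of the prescribed colors counts homomorphisms into $\mathcal G$. These send the block of $a$ to $\mathrm{in}(a)$ and the block of $y$ to $\mathrm{out}(y)$.

If these two blocks lie in different components, the count factors over components. By homogeneity, it does not depend on $y$. If they lie in one component, a nonzero count requires a walk across $2k-1$ levels. Then $p=2k-1$, the pattern is a path, and its image is a chain from $a$ to $y$.

This proves the first claim. It also gives
$$G_{2k-1}(y)=\text{const}+\sum_{r'}\Gamma(r'),\tag{7}$$
where $r'=(r'_1,\dots,r'_k)$ ranges over the relation sequences leading from $a$ to $y$. The weight $\Gamma(r')$ is the sum of $\varphi$ over all orderings of the edges of the path colored by $r'$.

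**Step 3: the weight of a chain.** A path pattern has $k$ input blocks and $k$ output blocks, each of size two. Its coefficient $\varphi$ is the alternating sum of $\Phi$ over all ways of splitting some blocks into two distinct entities.

The softmax part of $\mathcal A_x$ does not depend on the label of $x$. Every term containing it therefore cancels in this alternating sum. We may replace $\mathcal A_x$ by the single-neuron operator $\mathcal D_x$ of (5), acting on $v_y\sigma(\theta_X)$.

Each $\mathcal D_x$ changes the degree in $v_{y(x)}$ by one. A term is thus nonzero at $v=0$ only if no output block is split and the last fact uses the first summand of (5). In each of the other $k-1$ output blocks, the operator applied earlier must use the second summand, and the later one must use the first.

A use of the second summand differentiates the factor of the other member of its input block. The result is nonzero only if that block is unsplit and that factor is already present. The earlier member cannot itself have used the second summand, because its partner was then absent. Such a block contributes a product $\sigma'\sigma'$. Exactly $k-1$ input blocks have this form. The remaining block contributes $\sigma\sigma$, and subtracting its split version gives a covariance.

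Condition on the neuron's relation embeddings $\xi_r$. The input blocks are then independent. For a standard Gaussian $w$, define
$$M^{(0)}(\alpha,\beta)=\mathrm{Cov}\big(\sigma(w+\alpha),\sigma(w+\beta)\big),\qquad M^{(1)}(\alpha,\beta)=\mathbb E\big[\sigma'(w+\alpha)\sigma'(w+\beta)\big].$$
We have shown that $\Gamma(r')$ is a sum of terms
$$\mathbb E\Big[M_1(\xi_{r_1}+\dots+\xi_{r_k},\,\xi_{r'_1})\prod_{l=2}^kM_l(0,\xi_{r'_l})\Big],\qquad M_l\in\{M^{(0)},M^{(1)}\}.\tag{8}$$
The list of tuples $(M_1,\dots,M_k)$ does not depend on $r'$. It is nonempty, because the ordering that runs backward along the chain contributes.

**Step 4: rearrangement.** Both $\sigma$ and $\sigma'$ are strictly increasing, and strictly increasing functions of $w$ have positive covariance. Together with $\sigma',\sigma''>0$, this shows that $M$, $\partial_\alpha M$, $\partial_\beta M$ and $\partial_\alpha\partial_\beta M$ are positive for both choices of $M$. In particular, $\Gamma(r')>0$.

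Formula (8) makes sense for every $r'\in\mathcal R_1\times\dots\times\mathcal R_k$. Suppose that $r'_l\ne r_l$. Condition on all relation embeddings except $\alpha=\xi_{r_l}$ and $\beta=\xi_{r'_l}$. Since the relation sets are disjoint, $\alpha$ occurs only in the first argument of $M_1$, and $\beta$ occurs only in the second argument of $M_l$. The integrand $h(\alpha,\beta)$ therefore satisfies $\partial_\alpha\partial_\beta h>0$.

As $\alpha$ and $\beta$ are independent and identically distributed,
$$\mathbb E\,h(\alpha,\alpha)-\mathbb E\,h(\alpha,\beta)=\tfrac12\,\mathbb E\big[h(\alpha,\alpha)+h(\beta,\beta)-h(\alpha,\beta)-h(\beta,\alpha)\big]>0 .$$
Replacing $r'_l$ by $r_l$ thus strictly increases (8). Repeating the replacement gives $\Gamma(r)>\Gamma(r')>0$ for all $r'\ne r$.

By uniqueness of paths, the sum in (7) equals $\Gamma(r)$ at the answer. At every other candidate, it is zero or a single $\Gamma(r')$ with $r'\ne r$. This proves the second claim. ∎
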